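# On the escape of extreme spatial quantiles under arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *spatial* quantile $\mu_{\alpha,u}$ of a probability measure $P$ on a Banach space $X$ is indexed by an order $\alpha\in[0,1)$ and a unit vector $u$ of the dual space. In Euclidean $\mathbb R^d$, Paindaveine and Virta proved that, except for some measures carried by a line, these quantiles (i) escape to infinity as $\alpha\to1$ and (ii) have a limiting direction. We give necessary and sufficient conditions for these properties in separable Banach spaces. Whether escape occurs uniformly in $u$ depends only on the support of $P$, and there is a dichotomy. If the norm is octahedral, as in $C[0,1]$ or $L^1[0,1]$, then every $P$ has a direction in which its extreme quantiles stay bounded. For any other norm, the quantiles of every fully supported $P$ escape uniformly. The slowest possible rate of escape is given by the modulus of convexity. Properties (i) and (ii) hold for all $u$ and all $P$ not carried by a line exactly when $X$ is reflexive, strictly convex and has the Kadec–Klee property. In Hilbert spaces, $\mathbb R^d$ included, we decide escape for every $P$ and every individual sequence of indices.

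## 1 Introduction

The spatial, or geometric, quantiles of Chaudhuri [3] need nothing more than a norm to be defined. They have therefore been studied for non-Euclidean norms on $\mathbb R^d$ [2] and for functional data in Banach spaces [1, 17]. Throughout, $X$ is a separable real Banach space of dimension at least two, and $\mathcal S$ and $\mathcal S^*$ are the unit spheres of $X$ and of its dual. We write $P$ for a Borel probability measure on $X$ and $Z$ for a random element with distribution $P$.

**Definition 1.** For $\alpha\in[0,1]$ and $u\in\mathcal S^*$, put
$$
F(x):=\mathrm E\big[\|Z-x\|-\|Z\|\big],\qquad O_{\alpha,u}(x):=F(x)-\alpha u(x).
$$
When $\alpha<1$, any minimizer $\mu_{\alpha,u}$ of $O_{\alpha,u}$ over $X$ is called a *spatial quantile of order $\alpha$ in direction $u$*.

We are interested in the limit $\alpha\to1$. In Euclidean $\mathbb R^d$, Girard and Stupfler [8] found that $\|\mu_{\alpha,u}\|\to\infty$ and $\mu_{\alpha,u}/\|\mu_{\alpha,u}\|\to u$ for every non-atomic $P$ that is not concentrated on a line, even if its support is bounded. Paindaveine and Virta [15] allowed for atoms. Their Theorem 2 states that $\|\mu_{\alpha_n,u_n}\|\to\infty$ when $\alpha_n\to1$, provided that each accumulation point $u_*$ of $(u_n)$ satisfies
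$$
P\text{ is not concentrated on a line with direction }u_*,\quad\text{or}\quad \mathrm E\big[\|Z\|+\langle u_*,Z\rangle\big]=\infty. \tag{1}
$$
Their Theorem 3 adds that the normalized quantiles converge to $u_*$ if $u_n\to u_*$.

Growth rates in Euclidean $\mathbb R^d$ were obtained under moment or regular variation conditions in [7, 8]. Singha, Kratz and Vadlamani gave sample versions [19] and, recently, moment-free bounds [20]. Extreme quantiles have also been studied for other loss functions [11] and on finite-dimensional Hadamard manifolds [18]. We are not aware of earlier results on this question for general norms.

The aim of this paper is to find the exact range of validity of the two theorems of [15], with respect to both the measure and the space. The proofs in [15] use the inner product and the compactness of balls, and we will see that the conclusions themselves depend on the geometry of the norm. Section 2 presents the results, and Section 3 contains the proofs.

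## 2 Results

We call $P$ *non-collinear* if it is not concentrated on a line, and *fully supported* if it charges every non-empty open set.

**Definition 2.** We say that $P$ *escapes in direction* $u\in\mathcal S^*$ if $\|\mu_{\alpha_n,u_n}\|\to\infty$ for every sequence of quantiles with $\alpha_n\to1$ and $\|u_n-u\|\to0$. It *escapes uniformly* if the same holds for arbitrary sequences $(u_n)$ in $\mathcal S^*$.

In finite dimension, compactness makes uniform escape equivalent to escape in every direction. Quantiles exist for all indices $\alpha u$ if $X$ is reflexive, and for a dense set of indices in general (Lemma 1). Failure to escape always means that a bounded sequence of exact quantiles exists. The proofs show that neither notion changes if quantiles are replaced by approximate minimizers whose errors tend to zero.

We call a set $A\subset X$ *one-sided* if there are a bounded sequence $(x_n)$ in $X$ and a sequence $(v_n)$ in $\mathcal S$ such that
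$$
\|x_n+v_n-z\|-\|x_n-z\|\to1\qquad\text{for every }z\in A. \tag{2}
$$
In words, one can move away from all points of $A$ at almost unit speed, starting within a bounded region. In Euclidean $\mathbb R^d$, the one-sided sets are the subsets of half-lines. For $u\in\mathcal S^*$, we let $K_u$ be the cone $\{x\in X:u(x)=\|x\|\}$.

**Theorem 1.**

*(i) $P$ escapes uniformly if and only if its support is not one-sided.*

*(ii) Let $X$ be reflexive, and either strictly convex or smooth. Then $P$ escapes in direction $u$ if and only if there is no $z_0\in X$ with $P[z_0-K_u]=1$.*

*(iii) Let $X$ be a Hilbert space, identified with its dual, and assume that $P$ is not a Dirac measure. Let $V(P)$ be the set of the (at most two) vectors $v\in\mathcal S$ such that $P$ is concentrated on some half-line $\{z_0-\lambda v:\lambda\ge0\}$. Then, for any sequence of quantiles with $\alpha_n\to1$,*
$$
\|\mu_{\alpha_n,u_n}\|\to\infty\quad\Longleftrightarrow\quad \frac{\|u_n-v\|^2}{1-\alpha_n}\to\infty\ \text{ for every }v\in V(P).
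$$

Part (i) makes no assumption on $X$ or $P$. It shows that atoms and moments play no role in uniform escape, and that enlarging the support cannot destroy it.

In the strictly convex case of (ii), $K_u$ is a half-line, so every non-collinear $P$ escapes in every direction. Strict convexity is necessary for this last conclusion. Indeed, $P[z_0-K_u]=1$ prevents escape in any space, and without strict convexity some $K_u$ contains three non-collinear points.

Part (iii) contains Theorem 2 of [15], since (1) implies that $u_*\notin V(P)$. For $P$ on a line, it weakens the moment condition in (1) to unboundedness of the support on the relevant side. It also settles all remaining cases (a Dirac measure has its atom as only quantile). For instance, Example (b) of [15] is a sample on the horizontal axis of $\mathbb R^2$, and the direction $(1,0)$ is not covered there. If $u_n=(\cos\theta_n,\sin\theta_n)$ with $\theta_n\to0$, then the quantiles diverge exactly when $\theta_n^2/(1-\alpha_n)\to\infty$.

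We next ask which spaces carry a uniformly escaping measure at all. A norm is *octahedral* if, for all $x_1,\dots,x_m\in\mathcal S$ and $\gamma>0$, there is $v\in\mathcal S$ with $\|x_i+v\|>2-\gamma$ for all $i$; see [10] for the equivalence with the original definition. The usual norms of $\ell^1$, $L^1[0,1]$ and $C[0,1]$ are octahedral. Godefroy [9] proved that a Banach space has an equivalent octahedral norm if and only if it contains an isomorphic copy of $\ell^1$. Our main result is the following dichotomy.

**Theorem 2.**

*(i) If the norm is not octahedral, then there are $\gamma>0$ and non-empty open cones $C_1,\dots,C_m$, depending only on $X$, such that every quantile of every $P$ satisfies*
$$
1-\alpha\ \ge\ \frac\gamma4\,\min_{i\le m}P\Big[Z\in C_i,\ \|Z\|>\frac{8\|\mu_{\alpha,u}\|}{\gamma}\Big]. \tag{3}
$$
*In particular, every fully supported $P$ escapes uniformly.*

*(ii) If the norm is octahedral, then for every $P$ and every $\varepsilon>0$ there is a direction $u$ in which $P$ does not escape, and in which all quantiles of all orders satisfy $F(\mu_{\alpha,u})\le\inf F+\varepsilon$. Moreover, $X$ has a dense $G_\delta$ subset that contains no quantile of $P$.*

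*(iii) For any norm, the directions in which a fully supported $P$ escapes form a dense $G_\delta$ subset of $\mathcal S^*$, which contains all norm-attaining functionals.*

Thus Theorem 2 of [15] fails for every probability measure on $C[0,1]$, Wiener measure included. In a suitable direction, the quantiles of all orders are even approximate spatial medians. Inequality (3) is close in spirit to the Euclidean bound in [20, Theorem 3.3], which also involves probabilities of cones. Theorem 2 identifies the norms for which finitely many cones can force escape.

Part (ii) is easy to observe in $\ell^1$. Let $Z=(2^{-k}N_k)_{k\ge1}$, where the $N_k$ are independent standard normal variables with distribution function $\Phi$, and let $u_k=2\Phi(k)-1$. Then $P$ is fully supported and $u=(u_k)$ has norm one in $\ell^\infty$. The objective function splits over coordinates, and the $k$th coordinate of $\mu_{\alpha,u}$ is $2^{-k}\Phi^{-1}((1+\alpha u_k)/2)\in[0,k2^{-k}]$. Hence $\|\mu_{\alpha,u}\|\le2$ for all $\alpha$.

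If the norm is allowed to vary, three versions of the escape theorem characterize three classes of spaces.

**Corollary 1.**

*(i) $X$ contains no isomorphic copy of $\ell^1$ if and only if, under every equivalent norm, every fully supported $P$ escapes uniformly.*

*(ii) $X$ is reflexive if and only if, under every equivalent strictly convex norm, every non-collinear $P$ escapes in every direction.*

*(iii) $X$ is finite-dimensional if and only if, under every equivalent strictly convex norm, every non-collinear $P$ escapes uniformly.*

The bound (3) gives no rate for boundedly supported measures, such as empirical ones. For these, the relevant quantity is the modulus of convexity
$$
\delta_X(\varepsilon):=\inf\{1-\|x+y\|/2:\ x,y\in\mathcal S,\ \|x-y\|\ge\varepsilon\}.
$$
For $b,p\in(0,1]$, let $\mathcal P(b,p)$ be the class of measures such that $P[\|Z\|\le1,\ \operatorname{dist}(Z,L)\ge b]\ge p$ for every line $L$. After rescaling, every non-collinear measure belongs to such a class (Lemma 4). Put
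$$
g_{b,p}(r):=\inf\{1-\alpha:\ \text{some }P\in\mathcal P(b,p)\text{ has a quantile of order }\alpha\text{ and norm at most }r\}.
$$

**Theorem 3.**

*(i) We have*
$$
2p\,\delta_X\Big(\frac b{1+r}\Big)\ \le\ g_{b,p}(r)\ \le\ \delta_X\Big(\frac5r\Big).
$$
*The lower bound always holds, and the upper bound holds for $b\le1/20$, $p\le1/3$ and $r\ge10$.*

*(ii) If $X=\ell^q$ with $2\le q<\infty$, then, for every non-collinear $P$ with $\mathrm E\|Z\|^q<\infty$, the quantity $(1-\alpha)^{1/q}\inf_u\|\mu_{\alpha,u}\|$ stays between two positive constants as $\alpha\to1$.*

*(iii) Every $X$ has equivalent norms $N$, arbitrarily close to the given one, with the following property. For every non-collinear $P$ there are $c,M>0$ such that all quantiles computed under $N$ satisfy $N(\mu_{\alpha,u})\ge c(1-\alpha)^{-1/2}-M$.*

By (i), escape is uniform over directions and over each class $\mathcal P(b,p)$ if and only if $X$ is uniformly convex. Part (ii) shows that the Euclidean rate $(1-\alpha)^{-1/2}$ of [8] does not hold uniformly in $u$ for any non-collinear sample in $\ell^q$, $q>2$. Part (iii) shows that a small change of norm removes the failure in Theorem 2(ii).

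We turn to the direction of extreme quantiles. A functional $u\in\mathcal S^*$ is *strongly exposing* if every sequence $(w_n)$ in $\mathcal S$ with $u(w_n)\to1$ converges in norm. The limit is then the only $v\in\mathcal S$ with $u(v)=1$.

**Theorem 4.** *Fix $u\in\mathcal S^*$.*

*(i) If $\alpha_n\to1$, $u_n\to u$ and $\|\mu_{\alpha_n,u_n}\|\to\infty$, then $u(\mu_{\alpha_n,u_n})/\|\mu_{\alpha_n,u_n}\|\to1$.*

*(ii) Assume that $P$ escapes in every direction. For any $(w_n)$ in $\mathcal S$ with $u(w_n)\to1$, there is a sequence of quantiles with $\alpha_n\to1$, $u_n\to u$ and $\mu_{\alpha_n,u_n}/\|\mu_{\alpha_n,u_n}\|-w_n\to0$. Hence the normalized quantiles converge for all $\alpha_n\to1$ and $u_n\to u$ if and only if $u$ is strongly exposing.*

*(iii) For any $(w_k)$ in $\mathcal S$ with $u(w_k)\ge1-8^{-k}$, there is a fully supported $P$ with the following property. If $\alpha_k=1-4^{-k}$ and $O_{\alpha_k,u}(x_k)\le\inf O_{\alpha_k,u}+1$, then $x_k/\|x_k\|-w_k\to0$.*

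In a Hilbert space, the conclusion of (i) says that the normalized quantiles converge to $u$. Together with Theorem 1(iii), this recovers Theorem 3 of [15]. Parts (ii) and (iii) show that nothing stronger holds in general, even when the direction is kept fixed. Recall that $X$ has the *Kadec–Klee property* if any sequence in $\mathcal S$ that converges weakly to a point of $\mathcal S$ converges in norm.

**Corollary 2.** *The following are equivalent.*

*(a) For every non-collinear $P$ and every $u\in\mathcal S^*$, quantiles $\mu_{\alpha,u}$ exist for all $\alpha<1$ and, for any choice of them, $\|\mu_{\alpha,u}\|\to\infty$ and $\mu_{\alpha,u}/\|\mu_{\alpha,u}\|$ converges in norm as $\alpha\to1$.*

*(b) $X$ is reflexive, strictly convex and has the Kadec–Klee property.*

*Under (b), the limit is the unique $v\in\mathcal S$ with $u(v)=1$. Both conclusions then hold along all sequences $\alpha_n\to1$, $u_n\to u$, for every $P$ that is not concentrated on a half-line $\{z_0-\lambda v:\lambda\ge0\}$.*

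## 3 Proofs

The function $F$ is convex and 1-Lipschitz, and $F(0)=0$. Its subdifferential $\partial F(x)$ is therefore a non-empty subset of the closed dual unit ball, and $x$ minimizes $O_{\alpha,u}$ if and only if $\alpha u\in\partial F(x)$. An *$\varepsilon$-minimizer* of a function is a point where it exceeds its infimum by at most $\varepsilon$. We write $\hat x:=x/\|x\|$ for $x\ne0$.

Besides Godefroy's theorem, we use the following classical results.

- *Ekeland's principle* (see [16]). If $x$ is an $\varepsilon$-minimizer of a continuous function $G$ on $X$ and $\lambda>0$, then there is $y$ with $G(y)\le G(x)$ and $\|y-x\|\le\lambda$ that minimizes $G+(\varepsilon/\lambda)\|\cdot-y\|$.
- *The Bishop–Phelps and James theorems* (see [13]). Norm-attaining functionals are dense in $\mathcal S^*$, and they fill $\mathcal S^*$ if and only if $X$ is reflexive.
- *Bounds on moduli.* One has $\delta_X(\varepsilon)\le1-\sqrt{1-\varepsilon^2/4}\le\varepsilon^2/4$ by [14], and $\delta_{\ell^q}(\varepsilon)\ge(\varepsilon/2)^q/q$ for $q\ge2$ by [4].

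Three lemmas are common to all the proofs.

**Lemma 1.**

*(i) $F(x)\ge\|x\|-2\mathrm E\min(\|Z\|,\|x\|)$, so that $F(x)/\|x\|\to1$ as $\|x\|\to\infty$. For $\alpha<1$, $O_{\alpha,u}$ is bounded below, and it attains its infimum if $X$ is reflexive.*

*(ii) If quantiles $\mu_n=\mu_{\alpha_n,u_n}$ satisfy $\|\mu_n\|\to\infty$, then $u_n(\hat\mu_n)\to1$.*

*(iii) If $x$ is an $\varepsilon$-minimizer of $O_{\alpha,u}$ and $\lambda>0$, then there are an $\varepsilon$-minimizer $y$ of $O_{\alpha,u}$ and $f\in\partial F(y)$ with $\|y-x\|\le\lambda$ and $\|f-\alpha u\|\le\varepsilon/\lambda$.*

**Proof of Lemma 1.** (i) Integrate the inequality $\|z-x\|-\|z\|\ge\max(\|x\|-2\|z\|,-\|x\|)$, and use dominated convergence to get the limit. For $\alpha<1$, the function $O_{\alpha,u}$ is thus coercive, Lipschitz and convex, which gives the remaining claims.

(ii) Since $O_{\alpha_n,u_n}(\mu_n)\le O_{\alpha_n,u_n}(0)=0$, we have $\alpha_nu_n(\hat\mu_n)\ge F(\mu_n)/\|\mu_n\|\to1$.

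(iii) This is the Brøndsted–Rockafellar argument: apply Ekeland's principle to $O_{\alpha,u}$, then the sum rule for subdifferentials at $y$. $\square$

The limiting objective function $O_{1,u}$ already appears in [8, 15], where the point is that it has no minimizer. Without compactness, minimizers must be replaced by bounded minimizing sequences. A comparison familiar from Tikhonov regularization then yields a converse.

**Lemma 2.** *Fix $u\in\mathcal S^*$.*

*(i) If $\Gamma_u(x):=\mathrm E[\|x-Z\|-u(x-Z)]$ is finite, then $x$ is a $\Gamma_u(x)$-minimizer of $O_{1,u}$.*

*(ii) If $\alpha<1$, $y$ is an $\varepsilon$-minimizer of $O_{\alpha,u}$ and $x$ is an $\eta$-minimizer of $O_{1,u}$, then*
$$
F(y)\le F(x)+\frac{\varepsilon+\eta}{1-\alpha}.
$$

*(iii) $P$ fails to escape in direction $u$ if and only if $O_{1,u}$ has a bounded minimizing sequence.*

**Proof of Lemma 2.** (i) For any $y$,
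$$
O_{1,u}(x)-O_{1,u}(y)=\mathrm E\big[\{\|x-Z\|-u(x-Z)\}-\{\|y-Z\|-u(y-Z)\}\big],
$$
and the second term in braces is non-negative.

(ii) Since $O_{\alpha,u}=(1-\alpha)F+\alpha O_{1,u}$, we have
$$
(1-\alpha)\{F(y)-F(x)\}\le\varepsilon+\alpha\{O_{1,u}(x)-O_{1,u}(y)\}\le\varepsilon+\eta.
$$

(iii) Let $(\mu_n)$ be a bounded sequence of $\varepsilon_n$-minimizers of $O_{\alpha_n,u_n}$, with $\varepsilon_n\to0$ and $\alpha_nu_n\to u$. For every $x$,
$$
O_{1,u}(\mu_n)\le O_{1,u}(x)+\varepsilon_n+\|\alpha_nu_n-u\|\,\|\mu_n-x\|.
$$
Hence $(\mu_n)$ is a minimizing sequence for $O_{1,u}$.

Conversely, suppose that $O_{1,u}$ has a minimizing sequence bounded in norm by $M$. Its infimum is then finite. For $n\ge2$, Lemma 1(iii) with $\lambda=1$ provides an $n^{-2}$-minimizer $y_n$ of $O_{1-1/n,u}$ and $f_n\in\partial F(y_n)$ with $\|f_n-(1-1/n)u\|\le n^{-2}$. Then $0<\|f_n\|<1$ and $f_n\to u$, and $y_n$ is a quantile of order $\|f_n\|$ in direction $f_n/\|f_n\|$. Applying (ii) along the minimizing sequence gives $F(y_n)\le M+1/n$. By Lemma 1(i), $(y_n)$ is bounded. $\square$

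We measure the defect in the triangle inequality by
$$
D(x,y):=\|x\|+\|y\|-\|x+y\|\in[0,2\|y\|].
$$
This is a 2-Lipschitz function of $x$, and
$$
F(x+tv)-F(x)=t-\mathrm E\,D(x-Z,tv)\qquad(v\in\mathcal S,\ t>0). \tag{4}
$$
Part (i) of the next lemma is due to Maligranda [12].

**Lemma 3.**

*(i) For $x,y\ne0$,*
$$
\min(\|x\|,\|y\|)\,(2-\|\hat x+\hat y\|)\le D(x,y)\le\max(\|x\|,\|y\|)\,(2-\|\hat x+\hat y\|).
$$

*(ii) If $\mu$ is an $\varepsilon$-minimizer of $O_{\alpha,u}$, with $\alpha\le1$, then $\mathrm E\,D(\mu-Z,tv)\le t(1-\alpha u(v))+\varepsilon$ for all $v\in\mathcal S$ and $t>0$.*

*(iii) If $\mu=\mu_{\alpha,u}$ is a quantile, then for all $v\in\mathcal S$,*
$$
\mathrm E\Big[\Big(2-\Big\|\frac{\mu-Z}{\|\mu-Z\|}+v\Big\|\Big)\mathbb I[Z\ne\mu]\Big]\le1-\alpha u(v).
$$

*(iv) If $h_n\ge0$ are 2-Lipschitz functions and $h_n(Z)\to0$ in probability, then $h_n(z)\to0$ for every $z$ in the support of $P$.*

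**Proof of Lemma 3.** (i) Assume that $\|x\|\le\|y\|$, and apply the triangle inequality to the right-hand sides of
$$
x+y=\|x\|(\hat x+\hat y)+(\|y\|-\|x\|)\hat y,\qquad \|y\|(\hat x+\hat y)=(x+y)+(\|y\|-\|x\|)\hat x.
$$

(ii) Combine (4) with $F(\mu+tv)-F(\mu)\ge t\alpha u(v)-\varepsilon$.

(iii) In (ii), take $\varepsilon=0$, restrict the expectation to $\{\|\mu-Z\|\ge t\}$ and use (i). Then divide by $t$ and let $t\downarrow0$.

(iv) If $h_n(z)\ge4\rho>0$ infinitely often, then, for these $n$, $h_n\ge2\rho$ on the ball of radius $\rho$ around $z$. This ball has positive mass, a contradiction. $\square$

**Proof of Theorem 1.** (i) Let $(\mu_n)$ be a bounded sequence of $\varepsilon_n$-minimizers of $O_{\alpha_n,u_n}$, with $\alpha_n\to1$ and $\varepsilon_n\to0$. Choose $v_n\in\mathcal S$ with $u_n(v_n)\to1$. Lemma 3(ii) gives $\mathrm E\,D(\mu_n-Z,v_n)\to0$. By Lemma 3(iv), the support satisfies (2) with $x_n=\mu_n$.

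Conversely, let the support satisfy (2), and pick $f_n\in\partial F(x_n+v_n)$. By dominated convergence,
$$
1\ge\|f_n\|\ge f_n(v_n)\ge F(x_n+v_n)-F(x_n)\to1.
$$
If $\|f_n\|<1$ for all $n$, then $(x_n+v_n)$ is a bounded sequence of quantiles whose orders tend to one. If $\|f_n\|=1$ for some $n$, then $x_n+v_n$ minimizes $O_{1,f_n}$, and $P$ does not escape in direction $f_n$ by Lemma 2(iii). In both cases, uniform escape fails.

(ii) If $P[z_0-K_u]=1$, then $\Gamma_u(z_0)=0$, and Lemma 2 shows that $P$ does not escape in direction $u$. This implication holds in any $X$.

Conversely, assume that $P$ does not escape in direction $u$. By Lemma 2(iii), reflexivity and weak lower semicontinuity, $O_{1,u}$ has a minimizer $z_0$. Take $v\in\mathcal S$ with $u(v)=1$. Lemma 3(ii) gives $D(z_0-Z,v)=0$ almost surely, so it suffices to show that $D(x,v)=0$ implies $x\in K_u$. If $X$ is strictly convex, then $x$ is a non-negative multiple of $v$, as required. If $X$ is smooth, take $f\in\mathcal S^*$ with $f(x+v)=\|x+v\|=\|x\|+1$. Then $f(x)=\|x\|$ and $f(v)=1$, and smoothness at $v$ forces $f=u$.

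(iii) Write $\mu_n:=\mu_{\alpha_n,u_n}$. Assume first that $\|\mu_n\|$ does not tend to infinity. Passing to a subsequence, we have $\|\mu_n\|\le M$ for some $M>0$. Put
$$
h_n(z):=\big\|\mu_n-z-\|\mu_n-z\|u_n\big\|.
$$
Unit vectors satisfy $2-\|x+y\|\ge(4-\|x+y\|^2)/4=\|x-y\|^2/4$. Lemma 3(iii) with $v=u_n$ therefore yields
$$
\mathrm E\Big[\frac{h_n(Z)^2}{(M+\|Z\|)^2}\Big]\le4(1-\alpha_n). \tag{5}
$$
By Lemma 3(iv), $h_n\to0$ on the support. For two distinct support points $z'$ and $z''$, it follows that
$$
z''-z'-(\|\mu_n-z'\|-\|\mu_n-z''\|)u_n\to0.
$$
Pass to a subsequence along which $\|\mu_n-z'\|$ and $\|\mu_n-z''\|$ converge. Then $u_n$ converges to some $v\in\mathcal S$. Since $h_n(z')\to0$, the sequence $\mu_n$ also converges, to $z_0$ say. Every support point $z$ now satisfies $z_0-z=\|z_0-z\|v$, so that $v\in V(P)$.

The balls of radius $\rho:=\|z'-z''\|/3$ around $z'$ and $z''$ have positive mass. By (5), they contain support points $z_n'$ and $z_n''$ with $h_n(z_n')+h_n(z_n'')=O(\sqrt{1-\alpha_n})$. The vector $z_n''-z_n'$ is a multiple of $v$ of length at least $\rho$, and its distance to $\mathbb Ru_n$ is at most $h_n(z_n')+h_n(z_n'')$. As $\langle u_n,v\rangle\ge0$ eventually,
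$$
\|u_n-v\|^2\le2\operatorname{dist}(v,\mathbb Ru_n)^2=O(1-\alpha_n)
$$
along the subsequence. This proves "$\Leftarrow$".

For "$\Rightarrow$", suppose that $\|\mu_n\|\to\infty$ and that $\|u_n-v\|^2=O(1-\alpha_n)$ along a subsequence, for some $v\in V(P)$. We work along this subsequence. Quantiles are translation equivariant, so we may assume that $Z=-\Lambda v$ with $\Lambda\ge0$. By Lemma 1(ii), $\hat\mu_n\to v$. For large $n$, $\mu_n$ is thus outside the support, and differentiating $F$ at $\mu_n$ gives
$$
\alpha_nu_n=\mathrm E\,\hat Y_n,\qquad\text{where } Y_n:=(1-s_n)\hat\mu_n+s_nv\ \text{ and }\ s_n:=\frac{\Lambda}{\|\mu_n\|+\Lambda}.
$$
Let $d_n:=\|\hat\mu_n-v\|$ and $\kappa_n:=(\mathrm E s_n^2)^{1/2}$, and note that $\kappa_n\to0$. We have $\|\hat Y_n-\hat\mu_n\|\le2\|Y_n-\hat\mu_n\|=2s_nd_n$. Therefore $\|\alpha_nu_n-\hat\mu_n\|\le2\kappa_nd_n$ and
$$
0<1-\alpha_n\le1-\langle\alpha_nu_n,\hat\mu_n\rangle=\tfrac12\mathrm E\|\hat Y_n-\hat\mu_n\|^2\le2\kappa_n^2d_n^2.
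$$
It follows that $\|u_n-v\|\ge d_n-2\kappa_nd_n-2\kappa_n^2d_n^2\ge d_n/2$ for large $n$. Hence $\|u_n-v\|^2/(1-\alpha_n)\ge1/(8\kappa_n^2)\to\infty$, a contradiction. $\square$

**Proof of Theorem 2.** (i) There are $x_1,\dots,x_m\in\mathcal S$ and $\gamma>0$ such that $\min_i\|x_i+v\|\le2-\gamma$ for every $v\in\mathcal S$. Define
$$
C_i:=\{z\ne0:\|\hat z+x_i\|<\gamma/2\}.
$$
Let $\mu=\mu_{\alpha,u}$, $t>8\|\mu\|/\gamma$ and $v\in\mathcal S$, and choose $i$ with $\|x_i+v\|\le2-\gamma$. If $z\in C_i$ and $\|z\|\ge t$, then $\|v-\hat z\|\le2-\gamma/2$, and Lemma 3(i) gives
$$
D(\mu-z,tv)\ge D(-z,tv)-2\|\mu\|\ge\frac{t\gamma}2-2\|\mu\|\ge\frac{t\gamma}4.
$$
By Lemma 3(ii),
$$
\frac\gamma4\min_iP[Z\in C_i,\ \|Z\|\ge t]\le1-\alpha u(v).
$$
Taking the infimum over $v$ and letting $t\downarrow8\|\mu\|/\gamma$ proves (3). If $P$ is fully supported, the right-hand side of (3) is bounded away from zero over any bounded set of quantiles, so $P$ escapes uniformly.

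(ii) Let $(s_i)$ be dense in $\mathcal S$, and choose $v_n\in\mathcal S$ with $\|s_i+v_n\|>2-1/n$ for $i\le n$. Then $\|s+v_n\|\to2$ for every $s\in\mathcal S$. By Lemma 3(i), $D(y,tv_n)\to0$ for all $y\in X$ and $t>0$. Dominated convergence in (4) gives
$$
F(x+tv_n)-F(x)\to t\qquad(x\in X,\ t>0). \tag{6}
$$
Consider the open sets
$$
G_k:=\{x\in X:\ F(x)-F(y)>(1-1/k)\|x-y\|\text{ for some }y\in X\}.
$$
By (6), $x+tv_n\in G_k$ for large $n$. Since $x$ and $t>0$ are arbitrary, $G_k$ is dense. By Baire's theorem, $G:=\bigcap_kG_k$ is a dense $G_\delta$ set. If $x\in G$ and $f\in\partial F(x)$, then $f(x-y)\ge F(x)-F(y)$ for all $y$, which forces $\|f\|=1$. Hence no point of $G$ is a quantile.

Now choose $x\in G$ with $F(x)\le\inf F+\varepsilon$, and take $u\in\partial F(x)$. Then $u\in\mathcal S^*$ and $x$ minimizes $O_{1,u}$. By Lemma 2(iii), $P$ does not escape in direction $u$. By Lemma 2(ii), every quantile in this direction satisfies $F(\mu_{\alpha,u})\le F(x)$.

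(iii) The functions $\varphi_k(u):=\inf_{\|x\|\le k}O_{1,u}(x)$ are continuous on $\mathcal S^*$. By Lemma 2(iii), the directions in which $P$ does not escape form the $F_\sigma$ set $\bigcup_k\bigcap_{j\ge k}\{\varphi_j=\varphi_k\}$.

Suppose that such a direction $u$ satisfies $u(v)=1$ for some $v\in\mathcal S$. Let $(x_n)$ be a bounded minimizing sequence for $O_{1,u}$, and fix $t>\sup_n\|x_n\|$. As $tv$ belongs to the support, parts (ii) and (iv) of Lemma 3 give $D(x_n-tv,tv)\to0$. But $D(x_n-tv,tv)\ge2(t-\|x_n\|)$, a contradiction. So $P$ escapes in all norm-attaining directions, and these are dense by the Bishop–Phelps theorem. $\square$

In the next two proofs, $T:X\to\ell^2$ is an injective bounded linear map, the classical tool for strictly convex renormings. One may take $Tx=(c2^{-k}f_k(x))_{k\ge1}$, where $c>0$ and $(f_k)\subset\mathcal S^*$ separates points. Thus $\|T\|$ can be as small as we wish.

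**Proof of Corollary 1.** Part (i) follows from Theorem 2 and Godefroy's theorem. The "only if" statements in (ii) and (iii) follow from Theorem 1(ii), together with the compactness of $\mathcal S^*$ for (iii).

For the converses, let $X$ be infinite-dimensional. Write $X=Y\oplus W$, with $Y$ closed and $\dim W=2$, and renorm so that $\|y+w\|=\max(\|y\|,\|w\|)$. We define a seminorm $\pi$ in one of two ways.

- If $X$ is not reflexive, James's theorem gives a norm-one functional $f$ on $Y$ that does not attain its norm. Put $u(y+w):=f(y)$ and $\pi:=|u|$.
- If $X$ is reflexive, choose norm-one functionals $f_n$ on $Y$ vanishing on the first $n$ terms of a dense sequence, so that $f_n\to0$ pointwise. Put $\pi(y+w):=\max_n(1-1/n)|f_n(y)|$.

In both cases, $\pi(x)<\|x\|$ for $x\ne0$, and there are unit vectors $y_n\in Y$ with $\pi(y_n)\to1$. In the first case, we choose them with $u(y_n)\to1$. With $\|T\|\le1$, set
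$$
N_k(x):=\Big(1-\frac1k\Big)\|x\|+\frac1k\|Tx\|_2,\qquad N:=\sum_{k\ge2}2^{1-k}\max(\pi,N_k).
$$
Then $N$ is a norm with $\max(\pi,\|\cdot\|/2)\le N\le\|\cdot\|$.

To see that $N$ is strictly convex, let $N(x+x')=N(x)+N(x')$ with $x,x'\ne0$. Then $x+x'\ne0$, and the same equality holds for each norm $\max(\pi,N_k)$. For large $k$ we have $N_k(x+x')>\pi(x+x')$, and hence $N_k(x+x')\ge N_k(x)+N_k(x')$. This forces $\|Tx+Tx'\|_2=\|Tx\|_2+\|Tx'\|_2$, so $x$ and $x'$ are positively proportional.

Let $P$ be uniform on three non-collinear points of $W$ with $\|z\|\le1$. For each of these points and each $t\ge1$, we have $t\pi(y_n)\le N(ty_n-z)\le t$. Also $N(y_n)\to1$. Hence (2) holds under $N$, with $x_n=y_n$ and $v_n=y_n/N(y_n)$, and $P$ does not escape uniformly. In the non-reflexive case, $u$ has norm one in the dual of $(X,N)$, and $\Gamma_u(y_n)\le1-u(y_n)\to0$ under $N$. By Lemma 2, $P$ does not escape in direction $u$. $\square$

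For Theorem 3 we need a quantitative form of non-collinearity.

**Lemma 4.** *If $P$ is non-collinear, then there are $M,b,p>0$ such that $P[\|Z\|\le M,\ \operatorname{dist}(Z,L)\ge b]\ge p$ for every line $L$.*

**Proof of Lemma 4.** The support contains three non-collinear points. By the Hahn–Banach theorem, a bounded linear map sends them to the vertices of a non-degenerate triangle in $\mathbb R^2$. Such a triangle does not fit in arbitrarily thin strips. Hence there is $b>0$ such that every line of $X$ is at distance at least $2b$ from one of the three points. Let $p$ be the smallest mass of the balls of radius $b$ around these points, and let $M$ bound the norm on these balls. $\square$

**Proof of Theorem 3.** (i) Let $P\in\mathcal P(b,p)$, let $\mu=\mu_{\alpha,u}$ have norm at most $r$, and fix $v\in\mathcal S$. If $\|z\|\le1$ and $\operatorname{dist}(z,\mu+\mathbb Rv)\ge b$, then
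$$
\Big\|\frac{\mu-z}{\|\mu-z\|}-v\Big\|\ge\frac b{\|\mu-z\|}\ge\frac b{1+r}.
$$
Lemma 3(iii) thus gives $2p\,\delta_X(b/(1+r))\le1-\alpha u(v)$. Taking the infimum over $v$ proves the lower bound.

For the upper bound, put $\varepsilon:=5/r\le1/2$. Since $\delta_X(\varepsilon)\le\varepsilon/8$, we can fix $\eta\in(\delta_X(\varepsilon),\varepsilon/4)$. Choose $x,y\in\mathcal S$ with $\|x-y\|\ge\varepsilon$ whose midpoint $m$ satisfies $\|m\|>1-\eta$. Let $h:=(x-y)/\|x-y\|$, and take $u\in\mathcal S^*$ with $u(m)=\|m\|$. Both $u(x)$ and $u(y)$ lie in $(1-2\eta,1]$, and the points $m\pm\varepsilon h/2$ lie on the segment $[x,y]$. Therefore
$$
|u(h)|\le\tfrac12,\qquad u(m)\ge\tfrac78,\qquad\|m\pm\varepsilon h/2\|\le1. \tag{7}
$$

Let $P$ be uniform on $\{h,-h,m\}$. We claim that $P\in\mathcal P(1/20,1/3)$. Otherwise, some line contains points $a_+$, $a_-$ and $c$ within distance $1/20$ of $h$, $-h$ and $m$, respectively. Writing $c=(a_++a_-)/2+s(a_+-a_-)/2$, we get $\|m-sh\|\le(2+|s|)/20$. Since $\|m\|\le1$, this implies $|s|\le6/5$, and then $\|m-sh\|\le4/25$. But (7) gives $u(m-sh)\ge7/8-3/5>4/25$. The claim follows.

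With $R:=2/\varepsilon\ge4$, the last inequality in (7) yields
$$
\Gamma_u(Rm)=\tfrac13\big\{\|Rm-h\|+\|Rm+h\|-2Ru(m)\big\}\le\tfrac23R\eta.
$$
Let $0<\theta<\eta$. Lemma 1(iii) with $\lambda=1$ gives a $\theta$-minimizer $\mu$ of $O_{1-\eta,u}$ that is a quantile of some order $\alpha\in[1-\eta-\theta,1)$. By Lemmas 1(i) and 2,
$$
\|\mu\|\le F(\mu)+2\le R+\frac{\theta+2R\eta/3}{\eta}+2\le2R+2\le r.
$$
Hence $g_{b,p}(r)\le\eta+\theta$. Now let $\theta\downarrow0$ and $\eta\downarrow\delta_X(\varepsilon)$.

(ii) The lower bound follows from (i), after rescaling by means of Lemma 4, and from the bound on $\delta_{\ell^q}$. For the upper bound, let $t:=(1-\alpha)^{-1/q}$, and let $e_n$ and $e_n^*$ be the coordinate vectors and functionals. The integrand defining $\Gamma_{e_n^*}(te_n)$ is at most $2\|Z\|$, so dominated convergence gives
$$
\lim_{n\to\infty}\Gamma_{e_n^*}(te_n)=\mathrm E\big[(t^q+\|Z\|^q)^{1/q}-t\big]\le\frac{t^{1-q}}q\,\mathrm E\|Z\|^q.
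$$
For large $n$, Lemmas 1(i) and 2 then show that $\|\mu_{\alpha,e_n^*}\|\le t(1+\mathrm E\|Z\|^q)+2\mathrm E\|Z\|$.

(iii) Let $N(x)^2:=\|x\|^2+\|Tx\|_2^2$, with $\|T\|$ small. If $N(x)=N(v)=1$, the parallelogram law in $\ell^2$ gives $N(x+v)^2\le4-\|Tx-Tv\|_2^2$. Hence
$$
2-N(x+v)\ge\tfrac14\|Tx-Tv\|_2^2.
$$
Since $T$ is injective, the law of $TZ$ is non-collinear. By Lemma 4, there are $b,p>0$ with $P[\operatorname{dist}(TZ,L)\ge b]\ge2p$ for every line $L$ of $\ell^2$. Choose $M>0$ with $P[N(Z)>M]\le p$. For a quantile $\mu=\mu_{\alpha,u}$ under $N$ and for $N(v)=1$, take $L=T\mu+\mathbb RTv$. Lemma 3(iii) gives
$$
1-\alpha u(v)\ge\frac{p\,b^2}{4(M+N(\mu))^2}.
$$
Taking the infimum over $v$ completes the proof. $\square$

**Proof of Theorem 4.** (i) This follows from Lemma 1(ii), since $\|u_n-u\|\to0$.

(ii) Discarding finitely many terms, choose $\eta_n\in(0,1)$ with $\eta_n\to0$ and $u(w_n)\ge1-\eta_n$. Then $O_{1-\eta_n,u}(Rw_n)\le2\eta_nR$ for all $R>0$. Take $R_n>0$ so large that $\inf O_{1-\eta_n,u}\ge-\eta_nR_n$. The point $R_nw_n$ is then a $3\eta_nR_n$-minimizer of $O_{1-\eta_n,u}$. Lemma 1(iii) with $\lambda=\sqrt{\eta_n}R_n$ provides $\mu_n$ and $f_n\in\partial F(\mu_n)$ with
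$$
\|\mu_n/R_n-w_n\|\le\sqrt{\eta_n},\qquad\|f_n-(1-\eta_n)u\|\le3\sqrt{\eta_n}.
$$
Since $P$ escapes in every direction, Lemma 2(iii) excludes $\|f_n\|=1$. So $\mu_n$ is a quantile with index $f_n\to u$, and $\hat\mu_n-w_n\to0$. The final equivalence follows from this and (i).

(iii) Let $Q$ be a fully supported probability measure with a finite first moment, and let $p_k:=3\cdot4^{-k-1}$ for $k\ge0$. For $k\ge1$, define recursively
$$
M_k:=p_0\int\|z\|\,dQ(z)+\sum_{1\le j<k}p_jR_j,\qquad R_k:=8^k(1+2M_k),\qquad z_k:=R_kw_k.
$$
Let $P$ be the sum of $p_0Q$ and of point masses $p_k$ at $z_k$, $k\ge1$. Note that $\sum_{j<k}p_j=\alpha_k$ and $p_k-\sum_{j>k}p_j=4^{-k}/2$.

We bound $\|x-z\|-\|z_k-z\|$ from below by $\|x\|-R_k-2\|z\|$ on the components $j<k$, and by $-\|x-z_k\|$ on the components $j>k$. This gives, for every $x$,
$$
\begin{aligned}
O_{\alpha_k,u}(x)-O_{\alpha_k,u}(z_k)&\ge\alpha_k\{\|x\|-u(x)\}-\alpha_kR_k\{1-u(w_k)\}-2M_k+\tfrac12 4^{-k}\|x-z_k\|\\
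&\ge-8^{-k}R_k-2M_k+\tfrac12 4^{-k}\|x-z_k\|.
\end{aligned}
$$
At $x=x_k$, the left-hand side is at most one. Hence $\frac12 4^{-k}\|x_k-z_k\|\le2\cdot8^{-k}R_k$, that is, $\|x_k/R_k-w_k\|\le2^{2-k}$. It follows that $\hat x_k-w_k\to0$. $\square$

**Proof of Corollary 2.** Condition (b) holds if and only if every $u\in\mathcal S^*$ is strongly exposing. This fact goes back to Fan and Glicksberg [6], and we recall the argument. Under (b), a sequence in $\mathcal S$ with $u(w_n)\to1$ converges weakly to the unique $v\in\mathcal S$ with $u(v)=1$, hence converges in norm. Conversely, if every $u$ is strongly exposing, then every $u$ attains its norm at exactly one point of $\mathcal S$. So $X$ is reflexive, by James's theorem, and strictly convex. The Kadec–Klee property follows by choosing $u$ equal to one at the weak limit.

Under (b), statement (a) and the final assertions therefore follow from Lemma 1(i), Theorem 1(ii) and Theorem 4(i).

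If (b) fails, let $u$ not be strongly exposing. There is $c>0$ such that all sets $\{w\in\mathcal S:u(w)\ge1-\eta\}$, $\eta>0$, have diameter larger than $2c$; otherwise every sequence in $\mathcal S$ with $u(w_n)\to1$ would be Cauchy. We can thus choose inductively $w_k\in\mathcal S$ with $u(w_k)\ge1-8^{-k}$ and $\|w_{k+1}-w_k\|>c$. For the measure given by Theorem 4(iii), either some $\mu_{\alpha_k,u}$ does not exist, or the normalized quantiles do not converge. So (a) fails. $\square$
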